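# Minimax Inference under Label Shift with Long-Tailed Classes and a Diagonally Dominant Confusion Matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** Efficiency theory for discrete label shift treats the number of classes $K$ as fixed. In many applications, however, most classes appear in the labeled data only a few times or not at all. This paper studies the estimation of a bounded target mean from $n$ labeled and $N$ unlabeled observations, with arbitrary class frequencies. We assume a bounded density ratio and a given classifier whose precision and recall are at least $1-\eta>1/2$ in every class. With $\bar n=\min(n,N)$, the minimax error under random sampling is of order $\bar n^{-1/2}+\min\{1,K/(n\log \bar n)\}$. Consistent estimation is therefore possible with more classes than labeled observations. When the class sizes $m_k$ are fixed by design, no class holds more than half of the labels and $\eta\le1/10$, the minimax error is of order $\bar n^{-1/2}+n^{-1}\sum_k m_k\kappa^{m_k}$, for an explicit $\kappa\approx\eta/4$. In both settings, the efficient influence function for the predicted labels can be attained uniformly if and only if the second term is negligible relative to the first.

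**Keywords:** efficient influence function; label shift; long-tailed distribution; minimax rate; polynomial approximation.

## 1. Introduction

Species counts, disease prevalences and similar summaries are often computed by applying a classifier to unlabeled data. The classifier makes errors, so its output must be corrected with labeled data, which usually come from another population. *Label shift* links the two populations: the class frequencies may change, while the distribution of the features within each class does not.

With few classes this problem is well understood. Methods include maximum likelihood (Saerens et al., 2002), inversion of the confusion matrix (Lipton et al., 2018; Azizzadenesheli et al., 2019) and prediction-powered inference (Angelopoulos et al., 2023). Lee, Ma and Zhao (2025a) derived the efficient influence function (EIF). Lee, Ma and Zhao (2025b), our starting point, proposed to attain it by repeating one correction procedure in several stages. For a discrete outcome their theory keeps $K$ fixed, as does the sieve approach of Liu, Wang and Han (2026).

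Fixed-$K$ asymptotics give every class infinitely many labels. This is a poor description of species lists or diagnostic codes, where a few classes are common and a great many are rare. The error pattern of a rare class cannot be estimated, and all the error patterns enter the answer through a matrix inverse. We ask how much this costs, and when efficient inference remains possible.

We assume a bounded density ratio, and precision and recall of at least $1-\eta>1/2$ in every class. The classifier need not be consistent. Under random sampling, with no restriction on the source class frequencies, we prove that the minimax root mean squared error for a bounded target mean is of order
$$
\frac1{\sqrt{\bar n}}+\min\Big\{1,\frac{K}{n\log(e\bar n)}\Big\}.\tag{1}
$$
When $N\ge n$, consistency is possible exactly when $K=o(n\log n)$. Efficiency based on the predicted labels is possible exactly when $K=o(\sqrt n\log n)$.

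If the labeled sample is stratified, with $m_k\le n/2$ observations in class $k$, and if $\eta\le1/10$, we find the minimax order for every vector of class sizes:
$$
\frac1{\sqrt{\bar n}}+\sum_{k=1}^K\frac{m_k}{n}\kappa^{m_k},\qquad 
\kappa=\frac{\sqrt{1-\eta}-\sqrt{1-2\eta}}{\sqrt{1-\eta}+\sqrt{1-2\eta}}.\tag{2}
$$

The closest earlier results concern large alphabets. A gain of $\log n$ in effective sample size is known for entropy and support size (Valiant and Valiant, 2011; Jiao et al., 2015; Wu and Yang, 2016, 2019). Zeng et al. (2024) proved a lower bound of the same shape as (1) for treatment effects with discrete confounders, and an upper bound without the logarithm. Those functionals are sums over categories, so each category can be treated separately. Here the inverse confusion matrix couples all the classes.

A second line of work removes the bias of plug-in estimators in growing dimension (Lin et al., 2024; Chen, Liu and Mukherjee, 2024; Chang and Kuchibhotla, 2026). Its conditioning and moment assumptions are not designed for rare classes.

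Section 2 reviews the model and the EIF. Section 3 constructs the estimators and Section 4 gives the theory. Section 5 comments on continuous outcomes and Section 6 concludes. All proofs are in the Supplementary Material.

## 2. Review: Label Shift and Efficient Influence Function (EIF)

Let $Y\in\{1,\dots,K\}$. We observe $n$ pairs $(Y,\mathbf X)$ from the source population $\mathcal P$. Independently, we observe $N$ i.i.d. features $\mathbf X$ from the target population $\mathcal Q$. The law of $\mathbf X$ given $Y$ is the same in both. Write $p_k$ and $q_k$ for the class probabilities, $\rho(k)=q_k/p_k$ for the density ratio, and $\mathbb P_n$, $\mathbb Q_N$ for the sample averages. The parameter of interest is $\theta=\mathrm E_q\{s(Y,\mathbf X)\}$, with $s$ known.

We consider two designs.

* **Design R (random sampling).** The labeled pairs are i.i.d. and $p$ is unknown.
* **Design F (fixed class sizes).** Class $k$ supplies $m_k\ge1$ independent observations $\mathbf X_{k1},\dots,\mathbf X_{km_k}$, and $p_k=m_k/n$.

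A classifier $f$, trained on other data, maps the features onto $\{1,\dots,K\}$. Let $Z=f(\mathbf X)$ and $A_{kj}=\Pr(Z=j\mid Y=k)$. Fix a known $\eta\in(0,1/2)$ and a constant $B\ge2$, and put $\gamma=\eta/(1-\eta)$. Our model consists of all distributions satisfying the following conditions.

**(A1)** For every $k$, $A_{kk}\ge1-\eta$ and $\sum_{j\ne k}p_jA_{jk}\le\gamma\,p_kA_{kk}$. That is, recall and source precision are at least $1-\eta$.

**(A2)** For every $k$, $q_k\le Bp_k$. Also, $|s|\le1$.

Throughout, $\|\cdot\|_2$ is the root mean square of a random variable. The constants $c$ and $C$, and those implicit in $\asymp$, depend only on $\eta$ and $B$. The minimax risk is
$$
\mathcal R=\sup_{|s|\le1}\ \inf_{\hat\theta}\ \sup_{\text{model}}\|\hat\theta-\theta\|_2 ,
$$
where $\hat\theta$ may use the full features.

### 2.1. The Confusion Matrix Procedure

By (A1), there is a unique function $\beta$ on $\{1,\dots,K\}$ such that
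$$
\varepsilon=s(Y,\mathbf X)-\beta(Z)\quad\text{satisfies}\quad \mathrm E(\varepsilon\mid Y)=0.\tag{3}
$$
Hence $\theta=\mathrm E_q\{\beta(Z)\}$. The usual estimator solves the empirical version of (3) and averages the solution over the unlabeled data. For fixed $K$, its error is asymptotically equivalent to
$$
\ell=\mathbb Q_N\{\beta(Z)-\theta\}+\mathbb P_n\{\rho(Y)\varepsilon\}.\tag{4}
$$
If $s=s(Y)$ and the features are recorded through $Z$, then (4) is the sample average of the EIF of Lee, Ma and Zhao (2025a), because (3) has only one solution.

We call a sequence of estimators *uniformly efficient* if
$$
\sqrt{\bar n}\,\sup\|\hat\theta-\theta-\ell\|_2\to0,
$$
where the supremum is over $s$ and the model. Efficiency always has this meaning below. Using more of $\mathbf X$ than $Z$ can reduce the variance further, but it cannot improve the rates (1) and (2).

### 2.2. The Limitation and Our Contributions

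The empirical version of (3) has no equation for an unobserved class, and a very noisy one for a class observed once. The resulting biases accumulate over the classes.

We never invert an estimated matrix. Instead we apply one correction many times, each time with fresh labels. The bias then has an explicit series expansion, which can be controlled by extrapolation in Design R and by the choice of step sizes in Design F. Matching lower bounds show that no estimator does better.

## 3. Proposed Methodology

### 3.1. An Initial Family of Damped Estimators

Consider Design R. Draw $n_*\sim\text{Poisson}(n/2)$ and select $n_*$ labeled observations at random, without replacement. Send each of them independently to batch $t\in\{1,2,\dots\}$ with probability $\alpha_t=1/\{t(t+1)\}$. Let $M_{tk}$ be the number of observations of class $k$ in batch $t$, and let $\mathbb P_{tk}$ denote their average.

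Put $\omega=1-2\eta$ and $a_0=\log(1+2/\omega^2)$. For $u\in(0,1]$, define
$$
w_u(m)=1-\int_0^1(1-uv)^m\,\frac{a_0e^{-a_0v}}{1-e^{-a_0}}\,dv .
$$
This is the probability that at least one of $m$ observations survives when each is retained with a common random probability $uv$. In particular, $w_u(0)=0$.

Set $\beta^{(t)}=0$ beyond the last nonempty batch, and iterate down to $t=1$:
$$
\beta^{(t)}(k)=w_u(M_{tk})\Big[\beta^{(t+1)}(k)+\omega\,\mathbb P_{tk}\{s(Y,\mathbf X)-\beta^{(t+1)}(Z)\}\Big].\tag{5}
$$
The initial estimator is $\tilde\theta_u=\mathbb Q_N\{\beta^{(1)}(Z)\}$.

### 3.2. Efficiently Estimating $\theta$ under Random Sampling

The parameter $u$ acts as the fraction of the labeled sample in use. We can compute $\tilde\theta_u$ for $u\le1$, and we want the bias that corresponds to $u\asymp\log\bar n$. Let $L=\max\{2,\lfloor(\log\bar n)/12\rfloor\}$ and
$$
c_j\propto(-1)^{L-j}\binom{L+j}{j}\binom Lj\frac{j^2}{(L^2+j)^3},\qquad\sum_{j=1}^Lc_j=1.\tag{6}
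$$

**Algorithm 1.**

(a) Draw $n_*$ and the batches. If $n_*>n$, set $\tilde\theta=0$ and go to (d).

(b) Run (5) with $u=j/L$ for $j=1,\dots,L$, on the same batches.

(c) Set $\tilde\theta=\sum_jc_j\tilde\theta_{j/L}$.

(d) Output $\hat\theta_R$, the average of $\tilde\theta$ over the randomization in (a).

The algorithm uses neither $B$ nor the number of unobserved classes. The proof shows that one draw in (a) suffices for the optimal rate, and that any diverging number of draws suffices for efficiency.

**Remark 1.** Extrapolation in the sample size goes back to Good and Toulmin (1956); see also Orlitsky, Suresh and Wu (2016), and Polyanskiy and Wu (2019) for complex-analytic methods. Degrading the data and then extrapolating is the idea of Cook and Stefanski (1994).

The new ingredient is the weight $w_u$. The bias of (5) contains arbitrarily long products of expected weights, which must be controlled for complex $u$. Ordinary thinning gives the factor $1-e^{-x}$, whose modulus reaches $2$ on the imaginary axis. Our random thinning gives a factor close to $x/(a_0+x)$, whose modulus is at most $1$ on the right half-plane.

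### 3.3. Efficiently Estimating $\theta$ under Fixed Class Sizes

In Design F each observation makes one correction, and each class has its own sequence of step sizes:
$$
\omega_{ki}=\frac1{1-z_{ki}},\qquad z_{ki}=\frac\gamma2\Big\{1+\cos\frac{(2i-1)\pi}{2m_k}\Big\},\qquad i=1,\dots,m_k .
$$
Let $\mathbf h=(h_1,\dots,h_K)$ count the observations already used in each class. Define $U(k,\mathbf h)=0$ if $h_k=m_k$. Otherwise put $i=h_k+1$, $\mathbf h'=\mathbf h+\mathbf e_k$ and $Z_{ki}=f(\mathbf X_{ki})$, where $\mathbf e_k$ is the $k$th unit vector, and define
$$
U(k,\mathbf h)=U(k,\mathbf h')+\omega_{ki}\{s(k,\mathbf X_{ki})-U(Z_{ki},\mathbf h')\}.\tag{7}
$$
The estimator $\hat\theta_F$ is the average of $\mathbb Q_N\{U(Z,\mathbf 0)\}$ over all orderings of the observations within classes.

**Remark 2.** These are the classical Chebyshev step sizes for Richardson iteration (Young, 1953). Chebyshev approximation has also been used to bound bias in short panels (Davezies, D'Haultfœuille and Laage, 2021). A single Chebyshev sequence is not suitable here, since the class sizes differ and $A$ may have complex eigenvalues. With one sequence per class, the leading bias of each class depends on a single real number in $[1-\gamma,1]$.

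## 4. Asymptotic Theory

### 4.1. Properties of the Estimators in Section 3.1

Define the tail mass
$$
\mathfrak m(x)=\sum_k\min(p_k,1/x)\le K/x .
$$
In the *Poisson experiment*, $n_*$ i.i.d. labeled observations are available even when $n_*>n$.

**Lemma 1.** *Assume (A1)–(A2). In the Poisson experiment, for every $u\in(0,1]$,*
$$
\tilde\theta_u=\theta+\mathbb Q_N\{\beta(Z)-\theta\}+\frac2n\sum_{i=1}^{n_*}\varphi_i+\Phi(u)+R_u,\qquad \|R_u\|_2^2\le\frac{C\,\mathfrak m(n)}{u^2\,\bar n}.
$$
*The $\varphi_i$ are bounded, centered, i.i.d. and free of $u$. Averaging $\varphi_i$ over its batch index gives $\rho(Y_i)\varepsilon_i$. The nonrandom function $\Phi$ extends continuously to $\operatorname{Re}z\ge0$, is analytic in the interior, and satisfies $|\Phi(z)|\le C\,\mathfrak m(n|z|)$.*

**Lemma 2.** *For $L\ge2$, the weights (6) are well defined and $\sum_j|c_j|\le18\cdot8^L$. Let $\Phi$ be continuous on $\operatorname{Re}z\ge0$ and analytic in the interior, with $|\Phi(z)|\le M\max(1,L/|z|)$. Then $|\sum_jc_j\Phi(j/L)|\le CM$.*

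The weights are large, but they amplify only the small remainder $R_u$. The leading stochastic term is the same for all $u$ and is left unchanged.

### 4.2. Properties of the Estimator in Section 3.2

**Theorem 1.** *In Design R, under (A1)–(A2),*
$$
\|\hat\theta_R-\theta-\ell\|_2\le C\big[\mathfrak m\{n\log(e\bar n)\}+\bar n^{-3/5}\big].
$$

The bound adapts to the tail of the label distribution. For example, suppose $p_k=O(k^{-b})$ with $b>1$, and $N\ge n$. Then the first term is $O\{(n\log n)^{-(1-1/b)}\}$ however large $K$ is, and the estimator is efficient whenever $b\ge2$.

**Theorem 2.** *In Design R, under (A1)–(A2), for all $K\ge2$ and $n,N\ge1$,*
$$
\mathcal R\asymp\frac1{\sqrt{\bar n}}+\min\Big\{1,\frac K{n\log(e\bar n)}\Big\}.
$$
*As $\bar n\to\infty$, a uniformly efficient estimator exists if and only if $K\sqrt{\bar n}/(n\log\bar n)\to0$. In that case $\hat\theta_R$ is one.*

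The lower bound already holds when $\theta$ is the target prevalence of a set of classes. When $N<n$, the logarithmic gain is limited by the size of the *unlabeled* sample.

### 4.3. Properties of the Estimator in Section 3.3

With $\kappa$ as in (2), put $\mathfrak u=\sum_kp_k\kappa^{m_k}$.

**Theorem 3.** *In Design F, under (A1)–(A2) with $\eta\le1/10$,*
$$
|\mathrm E\hat\theta_F-\theta|\le C\mathfrak u,\qquad \operatorname{var}(\hat\theta_F-\ell)\le\frac{CK}{n\bar n}.
$$

**Theorem 4.** *In Design F, under (A1)–(A2) with $\eta\le1/10$, for all class sizes with $\max_km_k\le n/2$,*
$$
\mathcal R\asymp\bar n^{-1/2}+\mathfrak u .
$$
*As $\bar n\to\infty$, a uniformly efficient estimator exists if and only if $\sqrt{\bar n}\,\mathfrak u\to0$. In that case $\hat\theta_F$ is one.*

The quantity $\mathfrak u$ can be computed before any data are collected. At $\eta=1/10$, each additional label in a class divides its contribution per unit of class probability by $1/\kappa\approx34$.

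The two designs have different worst cases. With $K-2$ singleton classes and two large ones, $\mathfrak u\asymp K/n$ for $K\ge3$. Thus the logarithmic gain in Theorem 2 relies on the randomness of the class counts.

Finally, both expansions yield confidence intervals. Let $\check\rho\in[0,B]^K$ and $\check\beta\in[-1/\omega,1/\omega]^K$ minimize, respectively,
$$
\sum_j\big|\mathbb P_n\{\check\rho(Y)\mathbb I(Z=j)\}-\mathbb Q_N\mathbb I(Z=j)\big|,\qquad 
\sum_k\big|\mathbb P_n[\mathbb I(Y=k)\{s-\check\beta(Z)\}]\big|.
$$
Set $\hat V=N^{-1}\operatorname{var}_{\mathbb Q_N}\{\check\beta(Z)\}+n^{-1}\mathbb P_n[\check\rho^2(Y)\{s-\check\beta(Z)\}^2]$.

**Corollary 1.** *Assume the conditions for uniform efficiency in Theorem 2 or Theorem 4, and let $\hat\theta$ be the corresponding estimator. If $K=o(\bar n)$ and $\liminf\bar n\operatorname{var}(\ell)>0$, then $(\hat\theta-\theta)/\hat V^{1/2}\to N(0,1)$ in distribution.*

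## 5. Discussion on Continuous $Y$

Condition (A1) bounds $A^{-1}$ uniformly in $K$. The limits in Theorems 2 and 4 are therefore caused by rare classes alone.

A continuous outcome adds ill-posedness. An integral operator with a square integrable kernel is compact, so it has no bounded inverse on an infinite-dimensional $L^2$ space. In particular, the inverse bound in Lemma 1 of Lee, Ma and Zhao (2025b) cannot hold as stated for continuous $Y$. We do not use that lemma, and we make no claim for continuous outcomes.

## 6. Conclusion

Under (A1)–(A2), we have found the minimax rate and the exact range of efficient inference for arbitrary class frequencies. The result for random sampling holds for every $\eta<1/2$. The result for fixed class sizes requires $\eta\le1/10$, a cutoff that comes from the proof and is not claimed to be optimal. Two questions remain open: the exact rate without the precision condition, and attaining the efficiency bound for the full features in these regimes.

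# Supplementary Material

## S.1. Preliminaries

Classes with $p_k=0$ are never observed or predicted, so we delete them. Inequalities and absolute values for vectors and matrices are entrywise. Write $\|v\|_p^2=\sum_kp_kv_k^2$, and let $r=A^{\mathrm T}q$ be the target law of $Z$. Conditions (A1)–(A2) give
$$
\|Av\|_\infty\ge\omega\|v\|_\infty,\quad\|A^{\mathrm T}v\|_1\ge\omega\|v\|_1,\quad A^{\mathrm T}p\le2p,\quad r\le2Bp.\tag{S.1}
$$
Thus $\|\beta\|_\infty\le1/\omega$, $\varepsilon$ is bounded and $\|\ell\|_2\le C\bar n^{-1/2}$. We also use $\mathfrak m(bx)\le\max(1,1/b)\,\mathfrak m(x)$.

The lower bounds use Chebyshev's formula for the best polynomial approximation of $1/(\sigma-z)$ (Timan, 1963, Section 2.11), together with its duality with moment matching (Lepski, Nemirovski and Spokoiny, 1999).

**Fact 1.** *For $\sigma>1$ and an integer $d\ge1$, there are two probability measures on $[-1,1]$ with equal moments up to order $d$, whose integrals of $1/(\sigma-z)$ differ by $2(\sigma-\sqrt{\sigma^2-1})^d/(\sigma^2-1)$.*

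In the lower bounds, $\mathbf X$ takes one value for each predicted label, so it is equivalent to $Z$.

A *pair with parameter* $a\in[0,\eta]$ consists of two classes of equal source probability. The first is mistaken for the second with probability $a$, and the second for the first with probability $\eta$. No other errors involve them, so (A1) holds for both. The first class receives the share
$$
\pi(a)=\frac{1/2-\eta}{1-\eta-a}\tag{S.2}
$$
of the pair's target mass. The two predicted labels are then equally likely in the target, whatever $a$ is.

**Lemma S.1.** *In either design, if the model allows some $p$ with $\max_kp_k\le1/2$, then $\mathcal R\ge c\bar n^{-1/2}$.*

*Proof.* Sort the classes by decreasing $p_k$, and let $s$ indicate those of even rank. Their total mass lies in $[1/4,1/2]$.

First take $A=I$. Compare $q=p$ with the distribution that multiplies the even classes by $1-c/\sqrt N$ and rescales the odd ones. The data laws have Kullback–Leibler divergence $O(c^2)$, and $\theta$ changes by order $N^{-1/2}$.

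Next let class $2j$ be mistaken for class $2j-1$ with probability $a$, with no other errors. Put $q_{2j}=p_{2j}(1-\eta)/(1-a)$ and $q_{2j-1}=p_{2j-1}+p_{2j}-q_{2j}$; an unmatched last class keeps its source mass. The target law of $Z$ is free of $a$. Comparing $a=\eta$ with $a=\eta(1-c/\sqrt n)$ gives divergence $O(c^2)$ and changes $\theta$ by order $n^{-1/2}$.

Le Cam's two-point bound proves the claim. ∎

## S.2. Proof of Lemma 1

Let $\hat A_t$ be the empirical confusion matrix of batch $t$, and put $\bar\varepsilon_{tk}=\mathbb P_{tk}\varepsilon$. If $M_{tk}=0$, use the true row of $A$ and set $\bar\varepsilon_{tk}=0$. Define
$$
G=I-\omega A,\quad \hat G_t=I-\omega\hat A_t,\quad W_t=\operatorname{diag}\{w_u(M_{tk})\},\quad\zeta=1-\omega^2 .
$$
The cells $(t,k)$ are independent, and $M_{tk}$ is Poisson with mean $\lambda_{tk}=n\alpha_tp_k/2$. By (5), $\Delta_t=\beta^{(t)}-\beta$ satisfies
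$$
\Delta_t=d_t+W_t\hat G_t\Delta_{t+1},\qquad d_t=\omega W_t\bar\varepsilon_t-(I-W_t)\beta .\tag{S.3}
$$

**Step 1: contraction.** By (A1), the row sums of $|G|$ are at most $\zeta$, and $|G|^{\mathrm T}p\le\zeta p$.

On $\{Z\ne Y\}$, use $(x-\omega y)^2\le(1+\omega)(x^2+\omega y^2)$. The precision condition and the identity $\gamma(1+\omega)=1-\omega$ then give
$$
\mathrm E_p\{v(Y)-\omega v(Z)\}^2\le\sum_kp_kv_k^2\{A_{kk}(1-\omega)+(1-A_{kk})(1+\omega)\}\le\zeta\|v\|_p^2 .
$$
Since $0\le w_u\le1$, Jensen's inequality yields
$$
\mathrm E\|W_t\hat G_tv\|_p^2\le\zeta\|v\|_p^2.\tag{S.4}
$$

**Step 2: the bias.** We have $\Psi_t=\mathrm EW_t=\operatorname{diag}\{\psi(u\lambda_{tk})\}$, where
$$
\psi(x)=\frac x{a_0+x}-\frac{a_0}{a_0+x}\cdot\frac{1-e^{-x}}{e^{a_0}-1}.
$$
For $\operatorname{Re}x\ge0$, the choice of $a_0$ gives $|\psi(x)|\le1+\omega^2$ and $|1-\psi(x)|\le C\min(1,1/|x|)$. Define
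$$
r_t^{\mathrm T}=r^{\mathrm T}\Psi_1G\cdots\Psi_{t-1}G,\qquad\Phi(u)=-\sum_{t\ge1}r_t^{\mathrm T}(I-\Psi_t)\beta .
$$
These formulas make sense for complex $u$ with $\operatorname{Re}u\ge0$. There, Step 1 gives $|r_t|\le2B(1-\omega^4)^{t-1}p$. The series therefore converges uniformly, so $\Phi$ is continuous, and analytic in the interior. Moreover,
$$
|\Phi(u)|\le C\sum_t(1-\omega^4)^{t}\,\mathfrak m(n|u|\alpha_t/2)\le C\,\mathfrak m(n|u|).
$$

**Step 3: moment bounds.** Now let $u\in(0,1]$, $M\sim\text{Poisson}(\lambda)$, $w=w_u(M)$ and $\delta=\min\{1,1/(u\lambda)\}$. Then
$$
\mathrm E(1-w)^2\le C\delta^2,\qquad \mathrm E\frac{\mathbb I(M\ge1)}M\le2\delta,\qquad \mathrm E\frac{(w-M/\lambda)^2\,\mathbb I(M\ge1)}M\le\frac{C\delta}{u\lambda}.\tag{S.5}
$$
The first bound follows from $1-w\le C/\{u(M+1)\}$ and $\mathrm E(M+1)^{-2}\le2/\lambda^2$. The second follows from $\mathrm E(M+1)^{-1}\le1/\lambda$. The third expectation is at most $C/\lambda$, because $w\le1$. It is also at most $C/(u\lambda)^2$, by the first bound and $\mathrm E\{(M-\lambda)^2/(M+1)\}\le2$.

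Let $\delta_{tk}$ be the value of $\delta$ at $\lambda_{tk}$, so that $\sum_kp_k\delta_{tk}\le Ct^2\mathfrak m(n)/u$. By (S.5), the same bound holds for $\mathrm E\|d_t\|_p^2$. Iterating (S.3), which terminates at an empty batch, and using (S.4), we obtain
$$
\mathrm E\|\Delta_t\|_p^2\le Ct^2\mathfrak m(n)/u.\tag{S.6}
$$

**Step 4: the expansion.** Put $r_t^{\circ}=(G^{\mathrm T})^{t-1}r$ and $e_{tk}=M_{tk}\bar\varepsilon_{tk}/\lambda_{tk}$. For real $u$, both $|r_t|$ and $|r_t^\circ|$ are at most $2B\zeta^{t-1}p$. Add and subtract $\Psi_tG$ in (S.3) and iterate. This gives, in $L^2$,
$$
r^{\mathrm T}\Delta_1=\Phi(u)+\omega\sum_tr_t^{\circ\mathrm T}e_t+\sum_t(T_{1t}+T_{2t}+T_{3t}),
$$
where
$$
\begin{aligned}
T_{1t}&=r_t^{\mathrm T}\{(W_t-\Psi_t)\beta+\omega(W_t\bar\varepsilon_t-e_t)\},\\
T_{2t}&=\omega(r_t-r_t^\circ)^{\mathrm T}e_t,\\
T_{3t}&=r_t^{\mathrm T}(W_t\hat G_t-\Psi_tG)\Delta_{t+1}.
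\end{aligned}
$$
Given the batches after $t$, each of these is a sum over $k$ of independent centered terms.

By (S.5), $\mathrm ET_{1t}^2\le C\zeta^{t}\sum_kp_k^2\delta_{tk}/(u\lambda_{tk})$.

Telescoping gives $\|r_t-r_t^\circ\|_1\le\sum_i\|(I-\Psi_i)r_i\|_1\le C\mathfrak m(n)/u$. Also,
$$
\mathrm ET_{2t}^2\le C\sum_k\frac{(r_t-r_t^\circ)_k^2}{\lambda_{tk}}\le\frac{C\zeta^t}{n\alpha_t}\|r_t-r^\circ_t\|_1 .
$$

For fixed $v$, (S.5) bounds the variance of $\{(W_t\hat G_t-\Psi_tG)v\}_k$ by $C\{v_k^2+\sum_jA_{kj}v_j^2\}/(u\lambda_{tk})$. Hence, by (S.1),
$$
\mathrm ET_{3t}^2\le C\zeta^t\,\mathrm E\|\Delta_{t+1}\|_p^2/(un\alpha_t).
$$

All three second moments are therefore at most $Ct^4\zeta^t\mathfrak m(n)/(u^2n)$, and their square roots are summable in $t$. The remaining part of $R_u$ is $(\mathbb Q_N-\mathrm E_q)\Delta_1(Z)$. By (S.1) and (S.6), its second moment is at most $C\mathfrak m(n)/(uN)$.

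Finally, let $t_i$ be the batch of observation $i$. Then $\omega\sum_tr_t^{\circ\mathrm T}e_t=(2/n)\sum_i\varphi_i$, with
$$
\varphi_i=\frac{\omega\,r^\circ_{t_i}(Y_i)}{\alpha_{t_i}\,p_{Y_i}}\,\varepsilon_i .
$$
This variable is bounded and centered. Since $\omega\sum_tr_t^\circ=(A^{\mathrm T})^{-1}r=q$, its average over $t_i$ is $\rho(Y_i)\varepsilon_i$. ∎

## S.3. Proof of Lemma 2

Let $u_j=j/L$, and define
$$
\mathcal B(z)=\prod_{j=1}^L\frac{z+u_j}{z-u_j},\qquad H(z)=\frac{2Lz}{(z+L)^3}\,\mathcal B(z).
$$
The residue of $H$ at $u_j$ is
$$
b_j=\frac{2Lu_j^2}{(L+u_j)^3}(-1)^{L-j}\binom{L+j}j\binom Lj .
$$
Thus $c_j=b_j/\sum_ib_i$ and $\sum_j|b_j|\le8^L$.

Since $H(z)=O(|z|^{-2})$, its residues sum to zero. Put $g_j=2u_j/(L^2-u_j^2)$. Evaluating the residue at $-L$ gives
$$
\sum_jb_j=-L\,(z\mathcal B)''(-L)=\mathcal B(-L)\Big\{L^2\Big(\sum_jg_j\Big)^2-L\sum_ju_jg_j^2\Big\}.
$$
We have $L\sum_jg_j\ge1$, so the expression in braces is at least $1-1/L\ge1/2$. Also $\mathcal B(-L)\ge\{(L-1)/(L+1)\}^L\ge1/9$. Hence $\sum_jb_j\ge1/18$.

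On the imaginary axis $|\mathcal B|=1$. The residue theorem on large right half-discs gives
$$
\Big|\sum_jb_j\Phi(u_j)\Big|\le\frac M{2\pi}\int_{-\infty}^\infty\max\Big(1,\frac L{|y|}\Big)\frac{2L|y|}{(y^2+L^2)^{3/2}}\,dy .
$$
The integral is finite and does not depend on $L$. ∎

## S.4. Proof of Theorem 1

By Lemmas 1 and 2, $|\sum_jc_j\Phi(j/L)|\le C\mathfrak m(nL)$. Since $\mathfrak m(n)\le L\,\mathfrak m(nL)$,
$$
\Big\|\sum_jc_jR_{j/L}\Big\|_2\le CL8^L\sqrt{L\,\mathfrak m(nL)/\bar n}\le C\{\mathfrak m(nL)+L^364^L/\bar n\}.
$$
The last term is $O(\bar n^{-3/5})$, and $L\asymp\log(e\bar n)$.

On the event $\mathcal E=\{n_*\le n\}$, Algorithm 1 has the same law as the Poisson experiment. Multiply the expansion of $\sum_jc_j\tilde\theta_{j/L}$ by $\mathbb I(\mathcal E)$, and average over the randomization. By Jensen's inequality, the bounds on the remainders are preserved. The leading terms become
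$$
\Pr(\mathcal E)\,\mathbb Q_N\{\beta(Z)\}+\frac{2\,\mathrm E\{n_*\mathbb I(\mathcal E)\}}n\,\mathbb P_n\{\rho(Y)\varepsilon\}.
$$
Both coefficients equal $1-O(e^{-cn})$, which proves the theorem. ∎

## S.5. Proof of Theorem 2

The upper bound and the sufficiency claim follow from Theorem 1. When $K>n\log(e\bar n)$, use the estimator $0$. Lemma S.1 with $p=(1/2,1/2,0,\dots,0)$ gives the lower bound $c\bar n^{-1/2}$. It remains to treat
$$
\epsilon_*=\min\big[1,\,K/\{n\log(e\bar n)\}\big].
$$
Step 1 uses the change of measure of Wu and Yang (2016). As in Zeng et al. (2024), the cell intensities are affine in one parameter.

**Step 1: priors.** Let $d=\lceil2\log\bar n\rceil+8$ and $y_0=(1-\eta)/(1-2\eta)$. Apply Fact 1 with $y=1+d^2(1-z)$ and $\sigma=1+(1+y_0)/d^2$. This gives measures $\mu_0,\mu_1$ on $[1,3d^2]$ with equal moments up to order $d$. Their integrals of $1/(y+y_0)$ differ by
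$$
\frac{2\exp(-d\operatorname{arccosh}\sigma)}{d^2(\sigma^2-1)}\ge c,
$$
because $\operatorname{arccosh}\sigma\le\sqrt{2(\sigma-1)}$.

Let $\nu_i$ be $\mu_i(dy)/y$, with the remaining mass placed at $0$. Both $\nu_i$ have mean $1$, and their moments agree up to order $d$. By (S.2),
$$
\pi\Big(\frac{\eta y}{1+y}\Big)=\frac1{2y_0}+\frac\gamma2\cdot\frac y{y+y_0},
$$
so the means of this share under $\nu_0$ and $\nu_1$ differ by at least a constant.

**Step 2: hypotheses.** Put $\epsilon=1/(200d)$ and $J=\min\{\lfloor(K-1)/4\rfloor,nd\}$. If $J$ or $n$ is below a constant, then $\epsilon_*\le C/n$ and there is nothing to prove. We therefore assume that both are large.

Use one error-free background class, and $J$ blocks of two pairs each. In every block choose one pair at random to be *active*. Under hypothesis $i$, draw $y\sim\nu_i$ for the active pair and $y\sim\nu_{1-i}$ for the other, all independently.

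A pair with value $y$ has parameter $a=\eta y/(1+y)$, and each of its classes has weight $\tilde p_k=\epsilon(1+y)/n$. The background class has weight $1$. Put $p=\tilde p/S$, where $S=\sum_k\tilde p_k$.

The target gives mass $\epsilon/n$ to each active pair, none to the other pairs, and the rest to the background. Then $q\le\tilde p$, so (A1)–(A2) hold when $S\le2$. By Markov's inequality, $\Pr(S>2)\le8J\epsilon/n\le0.04$.

Let $s$ indicate the first class of every pair. The two prior means of $\theta$ differ by some $g\ge cJ\epsilon/n\asymp\epsilon_*$. The prior variances are at most $J(\epsilon/n)^2$. For large $J$, $\theta$ is thus within $g/4$ of its prior mean with probability at least $0.96$.

**Step 3: the hypotheses are indistinguishable.** Give the statistician independent Poisson counts with means $2n\tilde p_kA_{kj}$. The four means in a pair are
$$
2\epsilon\,\{1+(1-\eta)y,\ \ \eta y,\ \ \eta(1+y),\ \ (1-\eta)(1+y)\}.
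$$
These counts can be generated from one Poisson variable with mean $4\epsilon y\le0.06d$, using randomness that is free of $y$. Expand its probabilities in powers of the mean and use the matched moments. The $\ell_1$ distance between the two mixtures is then at most
$$
\sum_{j>d}\frac{(0.12d)^j}{j!}\le e^{-d}.
$$

The set of blocks hit by the target sample is independent of the parameters and has at most $\min(N,J)$ elements. Reveal the active pair in each of these blocks. The target data carry no further information. In every other block, the counts have the same law under both hypotheses, by symmetry. The total variation distance between the hypotheses is therefore at most
$$
\min(N,J)e^{-d}\le\bar n\,d\,e^{-d}\le e^{-4}.
$$

**Step 4: conclusion.** With probability at least $0.96$, the Poisson sample has at least $n$ points. A random subsample of size $n$ is then i.i.d. from $\mathcal P$.

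Suppose an estimator satisfies $\Pr(|\hat\theta-\theta|\ge g/4)\le1/4$ at every constructed parameter with $S\le2$. Choosing the nearer prior mean gives a test whose two error probabilities sum to at most $2(0.25+0.12)<1-e^{-4}$. This contradicts Step 3. Hence $\|\hat\theta-\theta\|_2\ge g/8\ge c\epsilon_*$ at one of these parameters.

At those parameters, $\beta$ and $\varepsilon$ vanish on the background class, so $\|\ell\|_2^2\le C\epsilon_*/\bar n$. Consequently, every estimator satisfies
$$
\sup\|\hat\theta-\theta-\ell\|_2\ge c\epsilon_*-C\sqrt{\epsilon_*/\bar n}\ge c\epsilon_*/2-C/\bar n .
$$
Uniform efficiency therefore requires $\sqrt{\bar n}\,\epsilon_*\to0$. ∎

## S.6. Proof of Theorem 3

Let $\mathsf S$ denote averaging over the orderings within classes. It is an orthogonal projection in $L^2$.

**Lemma S.2.** *Suppose that each $F_k$ is a sum of square integrable functions of at most $D$ labeled observations, and that integrating out $\mathbf X_{k1}$ annihilates $F_k$. Then*
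$$
\Big\|\mathsf S\sum_kF_k\Big\|_2^2\le D\sum_k\|F_k\|_2^2/m_k .
$$

*Proof.* Let $F=\mathsf S\sum_kF_k$, and let $\nabla_{ki}F$ be $F$ minus its integral over $\mathbf X_{ki}$. By symmetry and the Hoeffding decomposition,
$$
\sum_km_k\|\nabla_{k1}F\|_2^2=\sum_{k,i}\|\nabla_{ki}F\|_2^2\le D\|F\|_2^2 .
$$
Now apply the Cauchy–Schwarz inequality to $\|F\|_2^2=\sum_k\mathrm E(F_k\nabla_{k1}F)$. ∎

**Step 1: a signed walk.** We have $\gamma\le1/9$ and $1\le\omega_{ki}\le9/8$. For $i>m_k$, set $z_{ki}=0$ and $\omega_{ki}=1$.

Consider a deterministic signed walk that starts at $(k,\mathbf 0)$ with weight $r_k$. From $(k,\mathbf h)$ it moves to $(j,\mathbf h')$ with weight $\mathbb I(j=k)-\omega_{ki}A_{kj}$, where $i=h_k+1$. The weight of a path is the product of these weights. Class $k$ is *exhausted* when the walk is at $k$ with $h_k=m_k$.

The absolute step weights are bounded by the matrix $\Gamma$ with $\Gamma_{kk}=1/8$ and $\Gamma_{kj}=9A_{kj}/8$ for $j\neq k$. Its row sums are at most $1/4$, and $\Gamma^{\mathrm T}p\le p/4$.

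Stop the walk at its first exhaustion, which occurs within $n$ steps. Let $x_k$ be the total weight stopped at $k$. Let $\lambda(k,\mathbf h)$ be the total weight that reaches the nonterminal state $(k,\mathbf h)$. With $|\mathbf h|=\sum_kh_k$,
$$
\sum_{|\mathbf h|=d}|\lambda(k,\mathbf h)|\le2B4^{-d}p_k.\tag{S.7}
$$

Put $\Delta(k,\mathbf h)=U(k,\mathbf h)-\beta(k)$ and $\xi_{ki}=\mathbf e_{Z_{ki}}-A^{\mathrm T}\mathbf e_k$. At exhaustion, $\Delta=-\beta(k)$. Otherwise (7) gives
$$
\Delta(k,\mathbf h)=\omega_{ki}\{\varepsilon_{ki}-\xi_{ki}^{\mathrm T}\Delta(\cdot,\mathbf h')\}+\sum_j\{\mathbb I(j=k)-\omega_{ki}A_{kj}\}\Delta(j,\mathbf h').
$$
Iterating the last sum, we obtain
$$
r^{\mathrm T}\Delta(\cdot,\mathbf 0)=-x^{\mathrm T}\beta+\sum_{k,\mathbf h}\lambda(k,\mathbf h)\,\omega_{ki}\{\varepsilon_{ki}-\xi_{ki}^{\mathrm T}\Delta(\cdot,\mathbf h')\}.\tag{S.8}
$$
The vector $\Delta(\cdot,\mathbf h')$ does not involve $\mathbf X_{ki}$. The sum is therefore centered, and the bias of $\hat\theta_F$ is $-x^{\mathrm T}\beta$. Steps 2 and 3 show that $\|x\|_1\le C\mathfrak u$.

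**Step 2: exhaustion of one class.** Let $y_k$ be the total weight of the paths that stop when $k$ is exhausted, ignoring the exhaustion of other classes.

Let $g$ be proportional to $A^{-1}\mathbf e_k$. For $l\ne k$, the equation $(Ag)_l=0$ gives $|g_l|\le\gamma\|g\|_\infty$. We can thus normalize $g_k=1$, and then
$$
\chi=(Ag)_k\in[1-\gamma,1].
$$
A step from any class $l\ne k$ preserves the integral of $g$, whatever its step size. The absolute weight that has not reached $k$ decays geometrically. Hence the paths from $l$, stopped on arrival at $k$, have total weight $g_l$.

It follows that the first arrival at $k$ has weight $r^{\mathrm T}g=q_k\chi$. The $i$th step from $k$, followed by a return to $k$, has weight $1-\omega_{ki}\chi$.

Let $T_m$ be the Chebyshev polynomial of degree $m$, and note that $2/\gamma-1=(\kappa+1/\kappa)/2$. Then
$$
|y_k|=q_k\chi\prod_{i=1}^{m_k}|1-\omega_{ki}\chi|
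=q_k\chi\,\frac{|T_{m_k}\{2(1-\chi)/\gamma-1\}|}{T_{m_k}(2/\gamma-1)}\le2Bp_k\kappa^{m_k}.
$$

**Step 3: exhaustion of two classes.** The absolute weights of step $(k,i)$ sum to at most $\max(z_{ki},2\eta-z_{ki})/(1-z_{ki})$. By convexity of the numerator on $[0,\gamma]$, this is at most
$$
\tau_{ki}=\frac{2\eta-(1-2\eta)z_{ki}}{1-z_{ki}}\in[\eta,1/4].
$$
For $i\le m_k$, the numerators have arithmetic mean $\eta+\gamma/2$. The denominators have product $2(\gamma/4)^{m_k}T_{m_k}(2/\gamma-1)\ge\{\gamma/(4\kappa)\}^{m_k}$. Therefore
$$
\prod_{i=1}^{m_k}\tau_{ki}\le\bar\kappa^{m_k},\qquad\bar\kappa=(6-4\eta)\kappa .
$$
Since $1/\kappa\ge4/\eta-7$ and $\eta\le1/10$,
$$
\bar\kappa^2/\kappa\le\frac{\eta(6-4\eta)^2}{4-7\eta}\le0.96.\tag{S.9}
$$

Dividing the absolute weights of each step by its $\tau_{ki}$ gives a sub-probability kernel. Consider any family of paths, none of which extends another. Its total absolute weight is at most the product of the $\tau_{ki}$ over the steps that all of its paths must take.

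Let $E_{kl}$ be the absolute weight of the paths that visit $k$ before $l$ and stop when both have been exhausted. Every path counted in some $y_j$ but not in $x_j$ is of this kind. Thus $\|x-y\|_1\le\sum_{k\ne l}E_{kl}$.

Put $\mathcal G=\sum_{t\ge0}\Gamma^t$, and split such a path into four parts:

1. The segment up to the first visit to $k$, with total absolute weight at most $3Bp_k$.
2. For some $i\ge1$, a sequence of $i-1$ loops at $k$ that avoid $l$. Their weight is at most $\prod_{j<i}\tau_{kj}$.
3. Step $(k,i)$, followed by a segment that reaches $l$ without returning to $k$. Its weight is at most $\mathcal G_{kl}$.
4. The rest, with weight at most $\prod_{i<j\le m_k}\tau_{kj}\prod_{j\le m_l}\tau_{lj}$.

Summing over $i$ and using (S.9), we get
$$
E_{kl}\le3Bp_k\mathcal G_{kl}\,\frac{m_k+1}{\eta}\,\bar\kappa^{m_k+m_l}\le Cp_k\mathcal G_{kl}\,(\kappa^{m_k}+\kappa^{m_l}).
$$
The row sums of $\mathcal G$ are at most $4/3$, and $\mathcal G^{\mathrm T}p\le4p/3$. Hence $\|x-y\|_1\le C\mathfrak u$. Together with Step 2, this proves the bias bound.

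**Step 4: the linear term.** Applying $\mathsf S$ to the $\varepsilon$ terms in (S.8) gives $\sum_k\tilde q_k\bar\varepsilon_k$. Here $\bar\varepsilon_k$ is the class average and $\tilde q_k=\sum_{\mathbf h}\lambda(k,\mathbf h)\omega_{ki}$.

Adding the changes of weight over all steps gives $x=r-A^{\mathrm T}\tilde q$. By (S.1), $\|\tilde q-q\|_1\le C\mathfrak u$. By (S.7), $|\tilde q|\le Cp$. Since $m\kappa^m\le1$ for all $m\ge1$, we also have $\mathfrak u\le K/n$. Therefore
$$
\Big\|\sum_k\tilde q_k\bar\varepsilon_k-\mathbb P_n\{\rho(Y)\varepsilon\}\Big\|_2^2\le C\sum_k\frac{(\tilde q_k-q_k)^2}{m_k}\le\frac{C\mathfrak u}n\le\frac{CK}{n^2}.
$$

**Step 5: the remainder.** Write $\Delta=\sum_{t\ge0}\Delta_t$, as follows. If $h_k=m_k$, set $\Delta_0=-\beta(k)$ and $\Delta_t=0$ for $t\ge1$. Otherwise set $\Delta_0=\omega_{ki}\varepsilon_{ki}$ and
$$
\Delta_t(k,\mathbf h)=\Delta_{t-1}(k,\mathbf h')-\omega_{ki}\Delta_{t-1}(Z_{ki},\mathbf h').
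$$
By induction, $\Delta_t(k,\mathbf h)$ is a sum of functions of at most $t+1$ unused observations. Let $\bar\Delta_t(k,\mathbf h)$ be its average over the orderings of the unused observations, and define
$$
v_t(k)=\max_{\mathbf h}\frac{\|\bar\Delta_t(k,\mathbf h)\|_2^2}{|\mathbf h|+t+1}.
$$
Since $1/\max(1,m_k-h_k)\le(h_k+1)/m_k$, we have $v_0(k)\le C/m_k$.

For $t\ge1$, Jensen's inequality bounds $\|\bar\Delta_t(k,\mathbf h)\|_2$ by the norm of $\bar\Delta_{t-1}(k,\mathbf h')-\omega_{ki}\bar\Delta_{t-1}(Z_{ki},\mathbf h')$. The variable $Z_{ki}$ is independent of $\bar\Delta_{t-1}(\cdot,\mathbf h')$. Condition on it and use the quadratic inequality from Step 1 of Section S.2:
$$
v_t(k)\le\Big(\frac1{64}+\frac{17}{80}\Big)v_{t-1}(k)+\frac{153}{64}\sum_{j\ne k}A_{kj}v_{t-1}(j).
$$
The precision condition now gives $p^{\mathrm T}v_t\le\frac12p^{\mathrm T}v_{t-1}$, and so
$$
p^{\mathrm T}v_t\le C2^{-t}K/n.\tag{S.10}
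$$

Under $\mathsf S$, we may replace $\Delta$ by $\sum_t\bar\Delta_t$ in the $\xi$ terms of (S.8). Fix $t$ and $d$. In each term with $|\mathbf h|=d$, interchange $\mathbf X_{ki}$ and $\mathbf X_{k1}$. This changes neither its norm nor its image under $\mathsf S$. Let $F_k$ be the sum of the resulting terms for class $k$. By (S.7),
$$
\|F_k\|_2^2\le C16^{-d}(d+t+2)\,p_k^2\,(Av_t)_k .
$$
Lemma S.2 with $D=t+2$, together with (S.1) and (S.10), yields
$$
\Big\|\mathsf S\sum_kF_k\Big\|_2^2\le C(d+t+2)^216^{-d}2^{-t}K/n^2 .
$$
The square roots are summable over $d$ and $t$.

Finally, the target remainder $(\mathbb Q_N-\mathrm E_q)\sum_t\bar\Delta_t(Z,\mathbf 0)$ has second moment at most $CK/(nN)$, by (S.1) and (S.10). This proves the variance bound. ∎

## S.7. Proof of Theorem 4

Since $K\le n$, Theorem 3 gives the upper bound. For every $M\ge1$,
$$
K/n=\sum_kp_k/m_k\le1/M+\kappa^{-M}\mathfrak u .
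$$
Thus $\sqrt{\bar n}\,\mathfrak u\to0$ implies $K/n\to0$, and $\hat\theta_F$ is then uniformly efficient.

For the lower bound, group classes of equal size into pairs. At most one class of each size is left over, and these contribute at most $n^{-1}\sum_mm\kappa^m\le1/n$ to $\mathfrak u$. Make them error-free, with $q_k=p_k$.

Give each pair a target mass equal to its source mass, divided according to (S.2). Then (A1)–(A2) hold, and the target law of $Z$ does not depend on the pair parameters. Let $s$ indicate the first class of each pair.

Write $a=\eta(1+z)/2$ and $\sigma=2/\eta-3$. The first class $k$ of a pair has $q_k=p_k(\sigma-1)/(\sigma-z)$. By Fact 1 with $d=m_k$, there are two priors on $z$, with equal moments up to order $m_k$, under which the means of $q_k$ differ by
$$
\frac{2p_k\kappa^{m_k}}{\sigma+1}=\gamma p_k\kappa^{m_k}.
$$
The likelihood of the pair's labeled data is a polynomial of degree at most $m_k$ in $z$. Taking the priors independently across pairs therefore gives *identical* laws for all the data. The prior means of $\theta$ differ by at least $\gamma(\mathfrak u-1/n)/2$.

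Every estimator with finite risk thus has absolute bias at least $\gamma(\mathfrak u-1/n)/4$ somewhere in the model. With Lemma S.1, this proves the lower bound on $\mathcal R$. Since $\mathrm E\ell=0$, it also shows that uniform efficiency requires $\sqrt{\bar n}\,\mathfrak u\to0$. ∎

## S.8. Proof of Corollary 1

Write the two criteria as maxima over sign vectors. Every sample average in the criteria and in $\hat V$ is then indexed by at most $2K$ bounded parameters. Its summands are bounded, and Lipschitz in these parameters for the sup-norm. Since $K=o(\bar n)$, Hoeffding's inequality and a covering argument show that these averages converge uniformly to their expectations.

By (A1), the population criteria are at least $\omega\sum_kp_k|\check\rho(k)-\rho(k)|$ and $\omega\sum_kp_k|\check\beta(k)-\beta(k)|$, and they vanish at the truth. Both estimators are therefore consistent in $L^1(p)$. They are also bounded, so $\bar n\{\hat V-\operatorname{var}(\ell)\}\to0$ in probability.

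The summands of $\ell$ are independent, centered and bounded by $C/\bar n$, while $\liminf\bar n\operatorname{var}(\ell)>0$. Lindeberg's theorem, uniform efficiency and Slutsky's lemma complete the proof. ∎
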